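# Two-Sided Embedding Principle of Loss Landscape of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

By the embedding principle of Zhang, Zhang, Luo and Xu, every critical point of a deep neural network (DNN) reappears in every wider DNN. We show that the target need not be wider. On $n$ training samples, a DNN whose hidden layers have width at least $(n+1)^2/2$ "contains" all critical points of all DNNs of the same depth, with the same outputs on the training data. This holds for arbitrary data, loss and activation. The quadratic size is necessary. For scalar output and depth $L\ge3$, the worst-case number of hidden neurons needed to reproduce a critical point is $(L-2)n^2/4+O(Ln)$. For ReLU and $L\ge4$, order $n^2$ is still needed. We also extend the degeneracy theorem from embedded critical points to all critical points.

## 1 Introduction

A basic question about the loss landscape of DNNs is how its critical points depend on the width. Zhang, Zhang, Luo and Xu [1] proved that critical points survive widening. After $K$ neurons are added, a critical point with nonzero weight matrices becomes a $K$-dimensional critical affine subspace with the same output function. The landscapes of increasing width therefore form a hierarchy. Their theorem does not say whether this hierarchy ever stops growing.

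We prove that it does stop on the training data, and we determine where.

***Two-sided embedding principle**: on $n$ samples, the loss landscape of a network of width at least $(n+1)^2/2$ "contains" all critical points of all networks of the same depth, wider as well as narrower.*

Here "contains" means that the target has a critical point with the same outputs on the training inputs, and hence the same loss. The precise theorem works layer by layer. Each target layer must be at least as wide as the original layer *or* as a threshold depending on $n$. The embedding principle of [1] is the case where the first alternative holds in every layer.

Reproducing the outputs alone is easy: keep at most $n$ neurons whose features span each layer. However, this changes the backpropagated errors, so the gradient need not remain zero. Our reduction controls the forward and backward signals together. Our lower bounds show that the resulting increase from order $n$ to order $n^2$ cannot be avoided, even when the labels are scalar and only the critical value has to be reproduced.

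## 2 Related works

Embeddings of critical points go back to Fukumizu and Amari [3] and are also studied in [4, 5]. The sequel [2] to [1] introduces null embeddings and general compatible embeddings. It gives a "gross estimate" $K+\sum_l K_lK_{l+1}$ for the dimension of the embedded critical set, where $K_l$ neurons are added to layer $l$. Our padding step uses their null neurons, and we claim no novelty for that step or its dimension count. Later works treat embedding in depth [6], sample dependence of lifted points [7], and the types of points on a splitting plateau [8]. All of these pass from a smaller network to a larger one.

In the opposite direction, Zhang, Zhang and Luo [9] define a critical reduction for two-layer networks. It merges repeated neurons and deletes neurons with zero output weight, so it does not reduce a network without such redundancy.

The closest work in method is by Jacot, Golikov, Hongler and Gabriel [10]. For positively homogeneous activations with $L_2$ regularization, they show that local minima can be achieved with $n(n+1)$ neurons per layer, and they give an example requiring $n^2/4$. See also [11] for representation costs. From [10] we borrow two ideas: describing a network by its signals on the data, and applying the conic Carathéodory theorem. Their reduction rescales activations using homogeneity. Ours fixes the activations and rescales the errors, so it applies to every activation and to all critical points of the unregularized loss.

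Cooper [12] studies the degeneracy of global minima, whereas our degeneracy bound covers every critical point. We also use Penrose's criterion for a pair of matrix equations [13], the view of errors as Lagrange multipliers [14], and the standard method of counting with Milnor's bound [15].

## 3 Main results

This section gives an informal overview. Formal statements are in Section 5, and proofs are in the Appendix.

### 3.1 Characteristics of two-sided embedding principle

**Assumption.**

(i) Networks are fully connected, with biases and $L\ge2$ layers.

(ii) The training set $\{(x_i,y_i)\}_{i=1}^n$ is finite.

(iii) The activation $\sigma$ and the loss $\ell$ are differentiable. As in [1], functions such as ReLU are allowed once a derivative value is assigned at each kink.

**Definition 1 (critical point, value and submanifold).** A parameter is a critical point if the gradient computed by backpropagation vanishes. Its loss is a critical value. A connected submanifold or affine subspace is critical if it consists of critical points with a common loss.

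**Theorem (two-sided embedding, informal Theorem 1).** *Every critical point can be transferred to any network of the same depth whose layers are each either no narrower than before or of width at least $(n+1)^2/2$.*

**Theorem (degeneracy, informal Theorem 2).** *Every critical point of a wide network with $L\ge3$, embedded or not, lies on a critical submanifold of explicit large dimension.*

**Theorem (optimality, informal Theorems 3 and 4).** *The total number of neurons in our reduction is asymptotically optimal, including the leading constant. For ReLU, its order in $n$ is optimal.*

**Remark.** A narrower target cannot in general reproduce the output function everywhere. For example, a two-layer ReLU interpolant on $\mathbb R$ can have arbitrarily many kinks. One can preserve the outputs at $T$ further inputs by treating them as samples with identically zero loss and replacing $n$ by $n+T$.

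### 3.2 Critical values over all widths

It follows that one finite network carries the critical values of all networks of its depth. For tanh or sigmoid with square loss, there are therefore only finitely many critical values over all widths together (Corollary 1). For ReLU and fixed $L\ge4$, there are at most $2^{O(n^3)}$, and some data sets have $2^{\Omega(n^3)}$.

## 4 Preliminaries

### 4.1 Deep neural networks

Write $\mathrm{NN}(\{m_l\})$ for the network with widths $m_0=d,m_1,\dots,m_L=d'$, all positive. Let $\mathcal N_l$ be the set of neurons in layer $l$. Layers $1,\dots,L-1$ are hidden, and $f_\theta$ is the output function.

We record each signal as a vector in $\mathbb R^n$ indexed by the samples. For an input neuron $s$, the vector $f_s$ lists the corresponding input coordinate. The pre-activations and hidden features are
$$a_t=\sum_{s\in\mathcal N_l}W_{ts}f_s+b_t\mathbf 1\quad(t\in\mathcal N_{l+1}),\qquad f_s=\sigma(a_s)\quad(s\text{ hidden}).$$
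A bar denotes orthogonal projection onto $\mathbf 1^\perp$, and $\circ$ is the entrywise product. For subspaces $E,F\subset\mathbb R^n$, put $E\otimes F=\operatorname{span}\{ef^\top:e\in E,\ f\in F\}$.

### 4.2 Loss function

The empirical risk is $R(\theta)=\frac1n\sum_i\ell(f_\theta(x_i),y_i)$. Square loss means $\ell(f,y)=\frac12\|f-y\|^2$. An output neuron $t$ has error $(e_t)_i=\frac1n\partial_t\ell(f_\theta(x_i),y_i)$. For hidden $s\in\mathcal N_l$, backpropagation gives
$$z_s=\sum_{t\in\mathcal N_{l+1}}W_{ts}e_t,\qquad e_s=\sigma'(a_s)\circ z_s.$$
Define
$$F_l=\operatorname{span}\{\mathbf 1,f_s:s\in\mathcal N_l\},\qquad E_l=\operatorname{span}\{e_s:s\in\mathcal N_l\},$$
and put $p_l=\dim\bar F_l=\dim F_l-1$ and $q_l=\dim E_l$.

We have $\partial R/\partial W_{ts}=\langle e_t,f_s\rangle$ and $\partial R/\partial b_t=\langle e_t,\mathbf 1\rangle$. Hence $\theta$ is critical exactly when $E_{l+1}\perp F_l$ for $0\le l<L$. In that case
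$$p_l+q_{l+1}\le n-1.\tag{1}$$

## 5 Critical reduction and embedding

We first describe critical points without reference to their weights.

**Definition 2 (signal system).** A signal system is a choice of $a_s\in\mathbb R^n$ for each hidden or output neuron and of $z_s\in\mathbb R^n$ for each hidden neuron. These determine $f_s,e_s,F_l,E_l$ by the formulas above. The system is *critical* if:

- **(C1)** $a_t\in F_l$ and $e_t\perp F_l$ for $t\in\mathcal N_{l+1}$ and $0\le l<L$;
- **(C2)** $z_s\in E_{l+1}$ for $s\in\mathcal N_l$ and $1\le l<L$;
- **(C3)** $\sum_{s\in\mathcal N_l}z_s\bar f_s^\top=\sum_{t\in\mathcal N_{l+1}}e_t\bar a_t^\top$ for $1\le l<L$.

**Lemma 1 (realization).** *A signal system comes from a critical point if and only if it is critical. The parameters producing a given critical system form an affine subspace of dimension*
$$D=m_1(d-p_0)+\sum_{l=1}^{L-1}(m_l-p_l)(m_{l+1}-q_{l+1}).$$

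Set $\kappa_0=0$ and
$$\kappa_l=\Big\lfloor\frac{(n+1)^2}4\Big\rfloor\quad(1\le l\le L-2),\qquad \kappa_{L-1}=\min\Big\{\Big\lfloor\frac{(n+1)^2}4\Big\rfloor,\ n(d'+1)\Big\}.$$
The *threshold width* of hidden layer $l$ is $w_l=\kappa_{l-1}+\kappa_l\le(n+1)^2/2$.

**Proposition 1 (critical reduction).** *For every critical point $\theta$ there are nonempty sets $\mathcal J_l\subset\mathcal N_l$, $1\le l<L$, with*
$$|\mathcal J_l|\le w_l,\qquad\sum_{l=1}^{L-1}|\mathcal J_l|\le\sum_{l=1}^{L-1}\kappa_l,$$
*and a continuous path of critical points starting at $\theta$, such that:*

*(i) all vectors $a_s$ are constant along the path;*

*(ii) at its end, all hidden neurons outside the sets $\mathcal J_l$ have zero outgoing weights;*

*(iii) deleting these neurons leaves a critical point with the same training outputs as $\theta$.*

**Theorem 1 (two-sided embedding principle).** *Let $\theta$ be a critical point of $\mathrm{NN}(\{m_l\})$. Let $\mathrm{NN}(\{m'_l\})$ have the same depth and the same input and output dimensions. Suppose that*
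$$K_l:=m'_l-\min\{m_l,w_l\}\ge0\qquad(1\le l<L).$$
*Then $\mathrm{NN}(\{m'_l\})$ has a critical affine subspace of dimension at least*
$$\sum_{l=1}^{L-1}K_l+\sum_{l=1}^{L-2}K_lK_{l+1}$$
*whose points all agree with $f_\theta$ on the training inputs. If $m'_l\ge m_l$ for all $l$, one may instead take $K_l=m'_l-m_l$ and have agreement on all of $\mathbb R^d$.*

For a hidden neuron $s\in\mathcal N_l$ at a critical point, define
$$\tau_s\in\bigoplus_{j=1}^{L-1}E_{j+1}\otimes\bar F_j.$$
Its component $l$ is $z_s\bar f_s^\top$. If $l\ge2$, its component $l-1$ is $-e_s\bar a_s^\top$. All other components are zero. Call $s$ *active* if $z_s\ne0$.

**Theorem 2 (degeneracy of all critical points).** *Let $\theta$ be any critical point, with $H_{\rm act}$ active neurons. Then $\theta$ lies on a smooth critical submanifold of dimension*
$$H_{\rm act}-\operatorname{rank}\{\tau_s\}+D,$$
*on which all $a_s$ are constant. Moreover, $\operatorname{rank}\{\tau_s\}\le(L-1)(n-1)^2/4$.*

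**Remark.** If all hidden widths are at least $n$, this dimension is at least $\sum_{l=1}^{L-2}(m_l-n)(m_{l+1}-n)$. If instead $\theta$ arises by splitting active neurons with nonzero fractions, then the copies of a neuron have equal $f_s$ and proportional $e_s$ and $\tau_s$. With $K_l$ splits in layer $l$, the dimension is then at least $\sum_lK_l+\sum_lK_lK_{l+1}$, which recovers the counts of [1, 2].

For scalar output, Proposition 1 keeps at most $(L-2)\lfloor(n+1)^2/4\rfloor+2n$ hidden neurons. This is optimal up to $O(Ln)$.

**Theorem 3 (sharp number of neurons).** *Let $n\ge3$, $L\ge3$ and*
$$H=(L-2)\Big\lfloor\frac{(n-1)^2}4\Big\rfloor+n-2.$$
*There are a polynomial activation and $n$ samples, with distinct inputs and scalar labels, for which the following holds under square loss. Some $L$-layer network has a critical value that is not a critical value of any network, of any depth, with fewer than $H$ hidden neurons.*

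In particular, any uniform width threshold valid for all activations is at least $H/(L-1)$. So for scalar output, $\max_lw_l$ is asymptotically within a factor $3$ of the best one.

The activation in Theorem 3 depends on $n$ and $L$. Quadratic size is also necessary for ReLU, with any assigned value of $\sigma'(0)$.

**Lemma 2 (number of critical values).** *Fix $n\ge2$ samples with scalar labels, square loss, and an integer $H\ge1$. All ReLU networks with at most $H$ hidden neurons, of all depths, together have fewer than $2^{13nH}$ critical values.*

**Theorem 4 (quadratic size for ReLU).** *Let $L\ge4$, $k\ge1$ and $n=16k+4$. There are $n$ samples, with distinct inputs and scalar labels, on which $L$-layer ReLU networks with square loss have at least $2^{k^3}$ critical values. Each is attained at a point where no hidden pre-activation vanishes on the data. At least one is not a critical value of any ReLU network, of any depth, with at most $k^3/(13n)=\Theta(n^2)$ hidden neurons.*

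**Corollary 1 (a gap uniform in width).** *Fix the data and the depth, and use square loss with tanh, sigmoid, softplus or SiLU. The set of critical values over all widths is finite. Hence there is $\varepsilon>0$, independent of the widths, such that every critical point with loss below $\varepsilon$ interpolates the data.*

## 6 Conclusion and discussion

On a finite training set, the hierarchy given by the embedding principle stabilizes at a width quadratic in the sample size. The quadratic order comes from condition (C3). It is an equation in the tensor product of two orthogonal subspaces of $\mathbf 1^\perp$, whose dimension can reach $\lfloor(n-1)^2/4\rfloor$.

Proposition 1 also bears on the pruning question raised in [1]. Every critical point of a sufficiently wide network can be pruned without leaving the critical set, even if no two neurons are aligned.

The reduction is not claimed to preserve local minimality or the Hessian index. We leave open the exact constant for the width of a single layer, and whether quadratic size is necessary for tanh.

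## A Appendix

### A.1 Proof of Lemma 1 (realization)

Fix $1\le l<L$. Let $\Phi$ and $Z$ have columns $\bar f_s$ and $z_s$, for $s\in\mathcal N_l$. Let $A$ and $\Gamma$ have columns $\bar a_t$ and $e_t$, for $t\in\mathcal N_{l+1}$. The forward and backward recursions between these layers read
$$\Phi W^\top=A,\qquad\Gamma W=Z,\tag{2}$$
and the biases are uniquely determined by matching means. The pair (2) is solvable if and only if
$$\operatorname{col}A\subset\operatorname{col}\Phi,\qquad\operatorname{col}Z\subset\operatorname{col}\Gamma,\qquad Z\Phi^\top=\Gamma A^\top.\tag{3}$$
Necessity is immediate. For sufficiency, let $^+$ denote the pseudoinverse and put
$$W^\circ=\Gamma^+Z+(I-\Gamma^+\Gamma)(\Phi^+A)^\top.$$
By (3), we have $\Gamma W^\circ=Z$ and $W^\circ\Phi^\top=\Gamma^+\Gamma A^\top+(I-\Gamma^+\Gamma)A^\top=A^\top$. The general solution is
$$W=W^\circ+(I-\Gamma^+\Gamma)\,U\,(I-\Phi^+\Phi),\qquad U\text{ arbitrary}.\tag{4}$$
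These matrices form an affine space of dimension $(m_{l+1}-q_{l+1})(m_l-p_l)$.

For $l=0$ only the forward equation is present. It is solvable exactly when $a_t\in F_0$ for all $t\in\mathcal N_1$, and its solution space then has dimension $m_1(d-p_0)$.

Suppose that the weights solve all these equations. Forward induction recovers the prescribed $a_s$, and hence the output errors. Backward induction then recovers the prescribed $z_s$. The one remaining condition in Definition 2 is $e_t\perp F_l$, which says that the gradient vanishes. ∎

The proof is unchanged if the activation depends on the neuron and on the sample.

### A.2 Proof of Proposition 1 (critical reduction)

In each hidden layer $l$, mark the following neurons as *anchors*:

- one arbitrary neuron;
- $p_l$ neurons whose $\bar f_s$ form a basis of $\bar F_l$;
- if $l\ge2$, also $q_l$ neurons whose $e_s$ form a basis of $E_l$.

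Keep all $a_s$ fixed and replace each $z_s$ by $c_sz_s$, with $c_s=1$ on anchors. This multiplies each hidden $e_s$ by $c_s$. It changes no $F_l$, and no $E_l$ with $l\ge2$. So (C1) and (C2) persist, while (C3) is equivalent to
$$\sum_{s\text{ hidden}}(c_s-1)\tau_s=0.\tag{5}$$

By the conic Carathéodory theorem, a nonnegative combination of vectors is a nonnegative combination of a linearly independent subfamily. Apply this to the sum of $\tau_s$ over the non-anchors. We obtain a solution $c$ of (5) for which the non-anchors with $c_s\ne0$ have linearly independent $\tau_s$. Put $\mathcal J_l=\{s\in\mathcal N_l:c_s\ne0\}$.

The vectors $\tau_s$ of layer $l$ occupy only components $l$ and $l-1$. Counting the anchors as well,
$$|\mathcal J_l|\le(p_lq_{l+1}+p_l+1)+(p_{l-1}q_l+q_l),$$
where the second bracket is absent for $l=1$. Counting over all layers at once gives
$$\sum_{l=1}^{L-1}|\mathcal J_l|\le\sum_{l=1}^{L-1}(p_l+1)(q_{l+1}+1).$$
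By (1) and $q_L\le d'$, we have $(p_l+1)(q_{l+1}+1)\le\kappa_l$. Both size bounds follow.

Now move the scaling vector linearly from $(1,\dots,1)$ to $c$. All intermediate systems are critical. Each $\Gamma$ has constant rank, so $\Gamma^+$ varies continuously. Keep the first layer fixed and use (4) in the other layers, with $U$ fixed at a value that gives $\theta$ initially. This is a continuous path of critical points with constant $a_s$.

At its end, every neuron outside $\mathcal J_l$ has $z_s=0$. Removing these columns from $\Phi$ and $Z$ preserves (3), because the anchors still span $\bar F_l$. So (2) has a solution whose columns outside $\mathcal J_l$ vanish. Move to these solutions along a segment in the affine subspace of Lemma 1. This proves (i) and (ii).

The neurons to be deleted now have zero outgoing weights and zero errors. Deleting them changes no remaining signal, which proves (iii). ∎

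### A.3 Proofs of Theorem 1 (two-sided embedding principle) and Corollary 1

Proposition 1 gives a critical point with the same training outputs and hidden widths at most $\min\{m_l,w_l\}$. Add new neurons until the widths are $m'_l$. Layer $l$ receives at least $K_l$ of them.

Set to zero all weights between a new neuron and an old one, counting input and output neurons as old. Let the biases of new neurons, and the weights between new neurons, be arbitrary. These parameters form an affine subspace of at least the stated dimension.

On this subspace, new neurons have constant features and zero errors, and the old signals are unchanged. Thus all $F_l$ and $E_l$ are unchanged, and every point is critical. Padding also preserves the whole output function. For the last assertion of the theorem, pad $\theta$ directly. ∎

For Corollary 1, Theorem 1 shows that every critical value occurs in the single network with hidden widths $w_l$. Its risk is smooth and definable in the real exponential field, which is o-minimal [16]. By $C^1$ cell decomposition [17], its critical set is a finite union of connected $C^1$ manifolds. The risk is constant on each of them. ∎

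### A.4 Proof of Theorem 2 (degeneracy of all critical points)

Inactive neurons have $\tau_s=0$. Let $\mathcal C$ be the set of solutions of (5) with $c_s>0$ on active neurons and $c_s=1$ on all other neurons, including output neurons. It is a relatively open convex set of dimension $H_{\rm act}-\operatorname{rank}\{\tau_s\}$. Positive rescaling changes no $E_l$, so each $c\in\mathcal C$ gives a critical system.

For this system, the solutions of (2) are
$$W^\circ(c)+\operatorname{diag}(c_t)_{t\in\mathcal N_{l+1}}^{-1}\,U,$$
where $U$ ranges over the solutions of the original homogeneous equations. Together with the freedom in the first layer, this defines a smooth map from $\mathcal C\times\mathbb R^D$ to the critical set. Its image contains $\theta$.

Its inverse is the restriction of a smooth map. Indeed, run the backward recursion with $\sigma'(a_s)$ and the output errors frozen. This expresses $c_sz_s$ as a polynomial in the weights, which recovers $c$ and then each $U$. The map is therefore an embedding.

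Finally, (1) gives $\operatorname{rank}\{\tau_s\}\le\sum_{l=1}^{L-1}p_lq_{l+1}\le(L-1)(n-1)^2/4$. ∎

### A.5 Proof of Theorem 3 (sharp number of neurons)

We construct a critical point that persists when $\sigma$ is perturbed and whose loss is sensitive to $\sigma$ at $nH$ distinct arguments. A smaller network evaluates $\sigma$ at fewer arguments, and Sard's theorem then separates the critical values.

**Step 1: a critical system.** Put $p=\lceil(n-1)/2\rceil$ and $q=\lfloor(n-1)/2\rfloor$. Take inputs $x_i=(i,i^2,\dots,i^p)$, and let $\omega_i=(-1)^i\binom{n-1}{i-1}$. For a polynomial $P$, write $[P]=(P(1),\dots,P(n))$. Define
$$F=\{[P]:\deg P\le p\},\qquad E=\{\omega\circ[P]:\deg P<q\}.$$
The $(n-1)$-st finite difference annihilates polynomials of degree at most $n-2$. Comparing dimensions gives $E=F^\perp$. We will have $F_0=\dots=F_{L-2}=F$ and $F_{L-1}=\omega^\perp$.

We choose the signals first and the activation afterwards. Give layer $L-1$ exactly $n-2$ neurons, with $z_s=\omega$ and with the $f_s$ forming a basis of $\{\mathbf 1,\omega\}^\perp$. For the output neuron $o$, put $a_o=\sum_sf_s$. Take labels $y=a_o-n\omega$, so that $e_o=\omega$.

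Proceed downwards. Once $z_s$ and $f_s$ are chosen in layer $l$, choose $(a_s,e_s)\in F\times E$ for $s\in\mathcal N_l$ so that:

- all entries of all hidden $a_s$ chosen so far are distinct;
- the $e_s$ of this layer span $E$;
- $T:=\sum_{s\in\mathcal N_l}e_s\bar a_s^\top\ne0$;
- if $l\le L-2$, the polynomials representing $z_s$ and $e_s$ in $E$ are coprime.

Each requirement excludes only a proper algebraic subset, since $p\ge1$ and the layer has at least $q$ neurons.

If $l\ge2$, choose generic bases $g_1,\dots,g_q$ of $E$ and $\varphi_1,\dots,\varphi_p$ of $\bar F$. Then each $g_i$ has no zero entry, and its polynomial has degree exactly $q-1$. Since $T\ne0$, all coefficients in $T=\sum_{i,j}c_{ij}g_i\varphi_j^\top$ are nonzero. Give layer $l-1$ the $pq$ neurons with $(z,f)=(c_{ij}g_i,\varphi_j)$.

There are $H$ hidden neurons in total. They have two properties.

**(P1)** In each hidden layer, the matrices $z_s\bar f_s^\top$ are linearly independent.

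**(P2)** If $s\in\mathcal N_l$, $\zeta\in F_l^\perp$ and $\zeta\circ e_s/z_s\in F_{l-1}^\perp$, with entrywise division, then $\zeta$ is a multiple of $z_s$.

Property (P1) holds by construction, and (P2) is trivial for $l=L-1$. For smaller $l$, let $P,Q,\tilde P,\tilde Q$ represent $z_s,\ e_s,\ \zeta,\ \zeta\circ e_s/z_s$ respectively. The polynomial $\tilde PQ-P\tilde Q$ has $n$ roots and degree at most $2q-2<n$, so it vanishes. By coprimality, $P$ divides $\tilde P$. Since $\deg P=q-1$, this gives (P2).

Let $\mathcal P$ be the space of polynomials of degree less than $3nH$. For a constant $\lambda$ to be chosen, Hermite interpolation gives $\sigma_0\in\mathcal P$ with
$$\sigma_0(a_s)=f_s,\qquad z_s\circ\sigma_0'(a_s)=e_s,\qquad z_s\circ\sigma_0''(a_s)=\lambda\mathbf 1$$
for all hidden $s$. With this activation, the system satisfies (C1)–(C3).

**Step 2: a Lagrangian for nearby critical systems.** Keep $F_l$ for the fixed spaces of Step 1, and put $\mathcal U_l=F_l^\perp\otimes\bar F_l$. The product of any two matrices in $\mathcal U_l$ is zero, and each such matrix annihilates $\mathbf 1$ on both sides. Introduce the variables:

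- $M_l\in\mathcal U_l$ for $1\le l<L$, with $M_0=0$;
- $u_s\in F_{l-1}$ for $s\in\mathcal N_l$ and $1\le l\le L$;
- $\zeta_s\in F_l^\perp$ for hidden $s\in\mathcal N_l$.

For $\sigma\in\mathcal P$, set
$$a_s=(I+M_{l-1})u_s,\qquad z_s=(I-M_l)^\top\zeta_s,$$
$$\Lambda=\frac{\|a_o-y\|^2}{2n}+\sum_{s\text{ hidden}}\langle z_s,\sigma(a_s)\rangle.$$
The system of Step 1 gives a *base point* with $M=0$ and $\sigma=\sigma_0$.

The space $F'_l=(I+M_l)F_l$ contains $\mathbf 1$, and its orthogonal complement is $(I-M_l)^\top F_l^\perp$. Stationarity of $\Lambda$ in $\zeta_s$ says that $f_s\in F'_l$. Stationarity in $u_s$ says that $e_s\perp F'_{l-1}$. The derivative in $M_l$ along $\delta\in\mathcal U_l$ is
$$\sum_te_t^\top\delta u_t-\sum_s\zeta_s^\top\delta f_s=\langle B_l,\delta\rangle,\qquad B_l:=\sum_te_t\bar a_t^\top-\sum_sz_s\bar f_s^\top,$$
with $t\in\mathcal N_{l+1}$ and $s\in\mathcal N_l$. Under the first two conditions, $B_l=(I-M_l)^\top B(I+M_l)^\top$ for some $B\in\mathcal U_l$. Hence
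$$\langle B_l,\delta\rangle=\langle B,(I-M_l)\delta(I+M_l)\rangle=\langle B,\delta\rangle.$$
So stationarity in $M_l$ is then equivalent to $B_l=0$, which is (C3). In particular, the base point is stationary.

Rank cannot drop under small perturbations. At every stationary point near the base point, $\mathbf 1$ and the $f_s$ therefore span $F'_l$, and the $e_t$ span $(F'_l)^\perp$. Such a point gives a critical system, and hence a critical point by Lemma 1.

**Step 3: persistence.** At the base point, the Hessian of $\Lambda$ in the variables $((u,M),\zeta)$ has the form
$$\begin{pmatrix}Q_0+\lambda Q_1&J^\top\\ J&0\end{pmatrix}.$$
Here $Q_0$ and $J$ do not depend on $\lambda$. The form $Q_1$ is $\sum_{s\text{ hidden}}\|\delta a_s\|^2$, where $\delta a_s$ is the first-order variation of $a_s$. The component of $J(\delta u,\delta M)$ at hidden $s\in\mathcal N_l$ is the projection of $\sigma_0'(a_s)\circ\delta a_s-\delta M_lf_s$ onto $F_l^\perp$.

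We first show that $J$ is onto. Suppose $J^\top\tilde\zeta=0$. The $u_s$-components and (P2) give $\tilde\zeta_s=c_sz_s$ for scalars $c_s$. The $M_l$-components then give
$$\sum_{s\in\mathcal N_l}c_sz_s\bar f_s^\top=\sum_{t\in\mathcal N_{l+1}}c_te_t\bar a_t^\top,\qquad c_o:=0.$$
By (P1) and downward induction, all $c_s$ vanish.

Next take $(\delta u,\delta M)\in\ker J\cap\ker Q_1$. For all hidden $s$ we have $\delta a_s=0$, and thus $\delta M_lf_s=0$. The $\bar f_s$ span $\bar F_l$, so every $\delta M_l$ vanishes. Then every hidden $\delta u_s$ vanishes too, and $Q_0$ takes the value $\|\delta u_o\|^2/n$.

So $Q_0$ is positive definite on $\ker J\cap\ker Q_1$. Since $Q_1\ge0$, compactness of the unit sphere shows that $Q_0+\lambda Q_1$ is positive definite on $\ker J$ for large $\lambda$. Fix such a $\lambda$. As $J$ is onto, the Hessian is invertible.

The implicit function theorem and Step 2 now give a neighbourhood $\mathcal O\subset\mathcal P$ of $\sigma_0$ with the following property. For each $\sigma\in\mathcal O$ there is a critical point $\theta_\sigma$ at which the $nH$ hidden pre-activations are distinct and no $z_s$ has a zero entry.

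**Step 4: separating the values.** By the chain rule, the derivative of the risk with respect to the activation is
$$\partial_\sigma R(\theta;\sigma)[\psi]=\sum_{s\text{ hidden}}\langle z_s,\psi(a_s)\rangle,\qquad\psi\in\mathcal P.$$
At $\theta_\sigma$, this is a combination of $nH$ distinct point evaluations with nonzero coefficients.

Fix an architecture with fewer than $H$ hidden neurons, and let $R'$ be its risk. Then $\partial_\sigma R'$ involves fewer than $nH$ evaluations. Any $2nH$ distinct evaluations are linearly independent on $\mathcal P$. Therefore the polynomial
$$\Delta(\theta,\theta',\sigma)=R(\theta;\sigma)-R'(\theta';\sigma)$$
satisfies $\partial_\sigma\Delta\ne0$ at $(\theta_\sigma,\theta',\sigma)$ for every $\theta'$.

The set $Y=\{\Delta=0,\ \partial_\sigma\Delta\ne0\}$ is a smooth hypersurface. Suppose that $\theta'$ is critical and has the same loss as $\theta_\sigma$. Then $(\theta_\sigma,\theta',\sigma)\in Y$, and the tangent space there is defined by $\partial_\sigma\Delta[\psi]=0$. So $\sigma$ is not a regular value of the projection $Y\to\mathcal P$.

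By Sard's theorem, such $\sigma$ form a null set. Only finitely many architectures have fewer than $H$ hidden neurons. Hence almost every $\sigma\in\mathcal O$ has the required property. ∎

### A.6 Proof of Lemma 2 (number of critical values)

In a ReLU network, $f_s=D_s\circ a_s$ and $e_s=D_s\circ z_s$, where the *gate* $D_s=\sigma'(a_s)$ lies in $\{0,\sigma'(0),1\}^n$. Fix an architecture and all gates. The network in which neuron $s$ applies $a\mapsto D_s\circ a$ has a polynomial risk. It therefore has finitely many critical values, and Lemma 1 applies to it.

In each hidden layer, also fix subsets $P_l,Q_l\subset\mathcal N_l$ with $|P_l|\le n-1$ and $|Q_l|\le n$. Let $Q_L=\{o\}$ be the output neuron. Impose the following equations on a signal system of the gated network:

- $a_s\in F_0$ for $s\in\mathcal N_1$;
- for $l\ge1$, each $a_t$ in layer $l+1$ is a linear combination of $\mathbf 1$ and the $f_s$ with $s\in P_l$;
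- each $z_s$ in layer $l$ is a linear combination of the $e_t$ with $t\in Q_{l+1}$;
- (C3) and the orthogonality relations in (C1) hold.

Treat the coefficients of these combinations as further unknowns. The equations have degree at most two in $v\le4nH+2n\le6nH$ unknowns. By Milnor [15], a subset of $\mathbb R^v$ defined by equations of degree at most two has at most $2\cdot3^{v-1}$ connected components.

Every solution is a critical system of the gated network. So the continuous function $\|a_o-y\|^2/(2n)$ takes finitely many values on the solution set, and is constant on each component. Conversely, every critical point of the ReLU network gives a solution, for its own gates and for subsets indexing bases of $\bar F_l$ and $E_l$.

There are fewer than $2^H$ architectures, at most $3^{nH}$ choices of gates, and at most $4^H$ choices of subsets. The number of critical values is thus at most $8^H3^{7nH}\le3^{8nH}<2^{13nH}$. ∎

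### A.7 Proof of Theorem 4 (quadratic size for ReLU)

We encode $k^3$ bits in the activation patterns of the first layer, in such a way that the loss determines all of them.

**Step 1: the data.** Take a set $\Omega$ of $8k+2$ *sites*. Each site $g$ carries a linear form $\chi_g$ in the variables $u=(\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k,\lambda,\mu)$. The sites are divided into blocks, and within a block we name a site by its form.

- The *memory block* has the forms $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k,\lambda$.
- The *adder block* has the $2k$ forms $\phi\in\{\eta_1,\dots,\eta_k,-\lambda,-2\lambda,-4\lambda,\dots,-2^{k-1}\lambda\}$, the $2k$ forms $-\phi-\mu$, and $\mu$.
- Each of the *readout blocks* $B_1,\dots,B_k$ has the two forms $\lambda$ and $\sum_i\alpha_i\eta_i$, where $\alpha_i=2^{k(i-1)}$.

Put $\chi(u)=(\chi_g(u))_g\in\mathbb R^\Omega$, and let $V$ be the range of $\chi$. Write $v|_S$ for $v$ with its entries outside $S$ set to zero. Note that $z|_S\perp V$ exactly when the form $\sum_{g\in S}z_g\chi_g$ is zero.

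Let $y\in\mathbb R^\Omega$ equal $(0,\pi^j)$ on $B_j$ and $1$ on all other sites. Each site $g$ gives two samples $(g,\pm)$, with input $(\pm\chi_g,\delta_g)$ and label $\pm y_g$. Here $\chi_g$ is identified with its coefficient vector, and $\delta$ denotes a standard basis vector. This gives $n=16k+4$ distinct inputs.

**Step 2: encoding a matrix.** Fix $N\in\{0,\dots,2^k-1\}^{k\times k}$ and put $\nu_j=\sum_i\alpha_iN_{ij}$. Let $u_j$ be the point with $\xi=\delta_j$, $\eta=N\delta_j$, $\lambda=1$ and $\mu=0$. Define the following vectors in $\mathbb R^\Omega$:

- $c_j$ is the restriction of $\chi(u_j)$ to the memory block;
- $c'_j=\chi(u_j)|_{B_j}$, which equals $(1,\nu_j)$ on $B_j$;
- $h_j$ equals $(-\nu_j,1)$ on $B_j$ and vanishes elsewhere.

Let $G$ be spanned by all $c_j$, all $c'_j$, and the zero-sum vectors supported on the adder block. Both $G$ and $G^\perp$ split as direct sums over the blocks. The space $G^\perp$ contains each $h_j$ and the indicator $\mathbf 1_{\rm add}$ of the adder block.

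A *unit* is a triple $(S,v,z)$ with $S\subset\Omega$ and $v,z\in\mathbb R^\Omega$. Its *feature* is $v|_S$ and its *error* is $z|_S$. Call it *admissible* if
$$v\in V,\qquad v|_S\in G,\qquad z\in G^\perp,\qquad z|_S\perp V.$$
Let $\mathcal T$ be the span of the matrices $z(v|_S)^\top$ over all admissible units.

**Claim.** *For all $i,j$, we have $h_i(c'_j)^\top\in\mathcal T$.*

(a) Suppose that $f\in G$ is supported on one block and that $z\in G^\perp$ vanishes on that block. Then $zf^\top\in\mathcal T$. To see this, it suffices to span the part of $G$ in that block by vectors $v|_S$, with $v\in V$ and $S$ inside the block. For memory and readout blocks, use $c_j$ and $c'_j$. For the adder, use the triples $S=\{\phi,-\phi-\mu,\mu\}$. Here $V|_S$ is the space of zero-sum vectors on $S$. These spaces span the adder part of $G$, because the triples cover the block and share the site $\mu$.

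(b) The forms in each triple sum to zero, so $z=\mathbf 1_{\rm add}$ is also admissible with these triples. Hence $\mathbf 1_{\rm add}f^\top\in\mathcal T$ for every zero-sum $f$ supported on the adder.

(c) Let $\gamma_{ij}$ be supported on the memory block. Its entries are $1$ at $\eta_i$, zero at the other $\eta$-sites, $-N_{ij}$ at $\lambda$, and $N_{ij}-N_{ij'}$ at each $\xi_{j'}$. Then $\langle\gamma_{ij},c_{j'}\rangle=0$ for every $j'$, so $\gamma_{ij}\in G^\perp$.

The subset $S_j=\{\xi_j,\eta_1,\dots,\eta_k,\lambda\}$ of the memory block contains the support of $c_j$, and
$$\sum_{g\in S_j}(\gamma_{ij})_g\chi_g=\eta_i-N_{ij}\lambda.$$
The binary expansion of $N_{ij}$ gives a subset $A_{ij}$ of the adder whose forms also sum to $\eta_i-N_{ij}\lambda$. This form vanishes at $u_j$. Thus the unit
$$\big(S_j\cup A_{ij},\ \chi(u_j),\ \gamma_{ij}-\mathbf 1_{\rm add}\big)$$
is admissible, with feature $c_j+f$ for a zero-sum $f$ on the adder. Expanding $(\gamma_{ij}-\mathbf 1_{\rm add})(c_j+f)^\top$ and using (a) and (b) gives $\gamma_{ij}c_j^\top\in\mathcal T$.

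(d) We have $\sum_{g\in B_j}(h_j)_g\chi_g=\sum_i\alpha_i(\eta_i-N_{ij}\lambda)$. Hence
$$\Big(S_j\cup B_j,\ \chi(u_j),\ h_j-\sum_i\alpha_i\gamma_{ij}\Big)$$
is admissible, with feature $c_j+c'_j$. Expanding and using (a) and (c) gives $h_j(c'_j)^\top\in\mathcal T$. The case $i\ne j$ follows directly from (a). This proves the claim.

**Step 3: layers of units.** Put $B=\bigcup_jB_j$ and
$$\hat y=\sum_j\frac{\pi^j\nu_j}{1+\nu_j^2}\,c'_j,\qquad r=\frac{\hat y-y}n,\qquad T=r|_B\,\hat y^\top.$$
Then $r|_{B_j}=-\pi^jh_j/\big(n(1+\nu_j^2)\big)$, and $r=-1/n$ outside $B$. By the claim, $T\in\mathcal T$. Assign units to the hidden layers as follows.

- Layer $1$ has finitely many admissible units with $\sum z(v|_S)^\top=T$. Scalar coefficients are absorbed into $z$.
- Each layer $2,\dots,L-2$ has the unit $(\Omega,\hat y,r|_B)$, and the units $(\Omega,0,z)$ for $z$ in a basis of $G^\perp$.
- Layer $L-1$ has the unit $(B,\hat y,r)$, and the units $(S,0,r)$ where $S$ is a readout block or a single site outside $B$.
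- Every hidden layer also has the units $(\{g\},0,0)$ for $g\in\Omega$.

The output has $v=\hat y$ and error $r$. We check three properties.

1. *Each $v$ lies in the span of the previous layer's features, and each error is orthogonal to that span.* For layer $1$ the span is taken to be $V$, and this follows from admissibility. The features of layer $1$ lie in $G$, and their span contains $\hat y$ because $r|_B\ne0$. The features of each later hidden layer span $\mathbb R\hat y$. The errors of layers $2,\dots,L-2$ lie in $G^\perp$, and those of layers $L-1$ and $L$ are orthogonal to $\hat y$. This suffices because $L\ge4$.

2. *Each $z$ lies in the span of the next layer's errors.* In layers $1,\dots,L-2$ we have $z\in G^\perp$. The errors of each layer $2,\dots,L-1$ span a space containing $G^\perp$. In layer $L-1$, each $z$ is $r$ or $0$.

3. *The sum $\sum z(v|_S)^\top$ over a hidden layer equals the sum $\sum z|_S\,v^\top$ over the next layer.* Both sides equal $T$, except between layer $L-1$ and the output, where both equal $r\hat y^\top$.

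**Step 4: ReLU neurons.** For $v\in\mathbb R^\Omega$, let $v^{\rm ev},v^{\rm odd}\in\mathbb R^n$ take the values $v_g$ and $\pm v_g$, respectively, at sample $(g,\pm)$. Odd vectors are orthogonal to even vectors, and in particular have mean zero.

Replace each unit $(S,v,z)$ by two neurons with signals
$$a_\pm=C(2\cdot\mathbf 1_S-\mathbf 1)^{\rm ev}\pm v^{\rm odd},\qquad z_\pm=\pm\tfrac12z^{\rm odd},\qquad C>\|v\|_\infty.$$
No entry of $a_\pm$ vanishes, and
$$f_\pm=C\,\mathbf 1_S^{\rm ev}\pm(v|_S)^{\rm odd},\qquad e_\pm=\pm\tfrac12(z|_S)^{\rm odd}.$$
Set $a_o=\hat y^{\rm odd}$, so that $e_o=r^{\rm odd}$.

The space $F_0$ is the sum of the space of even vectors and $V^{\rm odd}$. Each hidden $F_l$ contains all even vectors, because of the units $(\{g\},0,0)$. Its odd part is spanned by the odd lifts of the unit features. So properties 1 and 2 give (C1) and (C2). Moreover,
$$\sum_\pm z_\pm\bar f_\pm^\top=z^{\rm odd}\big((v|_S)^{\rm odd}\big)^\top,\qquad\sum_\pm e_\pm\bar a_\pm^\top=(z|_S)^{\rm odd}(v^{\rm odd})^\top,$$
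so property 3 gives (C3). Lemma 1 now yields a critical point with loss
$$\frac{\|\hat y-y\|^2}{n}=\frac1n\Big(6k+2+\sum_{j=1}^k\frac{\pi^{2j}}{1+\nu_j^2}\Big).$$

The data do not depend on $N$. Since $\pi$ is transcendental, the loss determines the nonnegative integers $\nu_j$. Their digits in base $2^k$ determine $N$. We therefore obtain $2^{k^3}$ distinct critical values.

By Lemma 2, all ReLU networks with at most $k^3/(13n)$ hidden neurons together have fewer than $2^{k^3}$ critical values. At least one of the values above is missed by all of them. ∎
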